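# Necessary and sufficient parameter conditions for the Lavrentiev prox-regularization of elliptic control problems with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lavrentiev prox-regularization method is considered for linear-quadratic elliptic Neumann problems in dimension $N\in\{2,3\}$ with distributed control, a Slater control and no control constraints. The Lavrentiev parameters $\lambda_k$ decrease to zero, and the prox-parameters decrease to a limit below the control cost $\kappa>0$. Let $\Lambda_k=\lambda_k\sum_{j\le k}1/\lambda_j$. It is proved that the controls converge strongly for all state bounds in $L^\infty$ if and only if $(\Lambda_k)_k$ is bounded. In particular, every geometric sequence of parameters is admissible. If $(\Lambda_k)_k$ is unbounded, there are continuous state bounds for which the optimal control is bounded but the iterates are unbounded in $L^2$. For the class of state bounds with a given concave modulus of continuity $\omega$ that dominates a Hölder modulus of the states, the exact condition is $\Lambda_k\,\omega(\lambda_k^{2/N})\to0$.

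**Mathematical subject classification:** 49J20, 49M37.

**Key words:** optimal control, pointwise state constraints, Lavrentiev regularization, prox regularization, parameter choice, convergence, divergence.

## 1 Introduction

Pointwise bounds on the state make elliptic control problems hard to solve, because their multipliers are in general only measures [1]. The Lavrentiev regularization imposes the bounds on $y+\lambda u$ instead of the state $y$, which produces multipliers in $L^2$. Its convergence as $\lambda\to0$ is studied in [11, 12], and error estimates are given for example in [2, 3, 9].

Gugat [5] proposed an iterative variant, the Lavrentiev prox-regularization. In step $k$ the bounds are imposed on $y+\lambda_k(u-u_k)$, where $u_k$ is the current control, and a prox-term with weight $\varepsilon_k$ is added to the cost. If the controls converge, the constraint violation is $o(\lambda_k)$ in $L^2$. The method is applied to the wave equation in [6].

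With $L^\infty$ control bounds and a Slater control, it suffices that the parameters are small and tend to zero [5, Theorem 3.2]. Without control bounds, [5, Theorem 5.4] assumes in addition that the optimal control $u_*$ is bounded and that, for some $p\in(0,1)$,

$$\lambda_k^{1-p}\|\eta-u_k\|_{L^\infty}\le\delta,\qquad \lambda_k^{1-p}\|u_*-u_k\|_{L^\infty}\le\delta. \tag{1}$$

Here $\eta$ is a Slater control with margin $\delta$. These conditions involve the iterates and the unknown solution, so they do not tell whether a sequence such as $\lambda_k=2^{-k}$ may be used. The results on the non-prox method do not answer this question either, because $u_k$ carries errors from one step to the next. We are not aware of a later convergence theorem for this iteration.

In this paper we determine which prescribed sequences may be used. We consider $N\in\{2,3\}$, problems with a Slater control, and nonincreasing parameters with $\lambda_k\to0$ and $\lim\varepsilon_k<\kappa$, where $\kappa>0$ is the control cost. Define

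$$\Lambda_k=\lambda_k\sum_{j=1}^k\frac1{\lambda_j}.$$

Theorems 3.6 and 4.3 give the following two equivalences.

* The controls converge to $u_*$ in $L^2$ for all state bounds in $L^\infty$ if and only if $\sup_k\Lambda_k<\infty$.
* Let $\omega$ be a concave modulus with $\omega(r)\ge cr^\gamma$ for small $r$, where $\gamma<2-N/2$ is a Hölder exponent of the states and adjoint states. The controls converge to $u_*$ in $L^2$ for all state bounds with modulus $O(\omega)$ if and only if $\Lambda_k\omega(\lambda_k^{2/N})\to0$.

The convergence statements need neither (1), nor $u_*\in L^\infty$, nor $\varepsilon_k\to0$. The converse statements show that, without control bounds, $\lambda_k\to0$ alone is not enough.

Several tools come from earlier work. The resolvent properties and the substitution that yields $L^2$ multipliers are as in [11, 12], and the comparison with convex combinations of $u_*$ and $\eta$ follows [5]. We unfold the pointwise optimality condition in the same way as Lindley's recursion in queueing theory [10]. The idea of bounding a constraint violation in $L^\infty$ by its Hölder regularity and an integral norm is used for the Moreau–Yosida regularization in [8], where isolated active points also appear as the worst case. We apply it to the violation accumulated over many steps. Sums of reciprocal parameters are familiar from iterated Tikhonov regularization [7].

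Section 2 describes the problem. Convergence is proved in Section 3 and necessity in Section 4. Section 5 treats particular parameter sequences.

## 2 The Elliptic Problem with pointwise state constraints

Let $N\in\{2,3\}$ and let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. The letters $c,C$ denote positive constants that do not depend on the iteration index.

Let $(a_{ij})$ be bounded, measurable and uniformly elliptic. Let $a_0\in L^{s_0}(\Omega)$ with $s_0>N/2$, $a_0\ge0$ and $a_0\not\equiv0$. The form

$$\mathfrak a(y,v)=\int_\Omega\sum_{i,j}a_{ij}\,\partial_iy\,\partial_jv+a_0yv\,dx$$

is bounded on $H^1(\Omega)$, and $\mathfrak a(y,y)\ge c_a\|y\|_{H^1}^2$ with some $c_a>0$. The state $Su$ is the weak solution of the Neumann problem

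$$\mathfrak a(Su,v)=\int_\Omega uv\,dx\quad\text{for all }v\in H^1(\Omega).$$

The $L^2$-adjoint $S^*$ is the solution operator of the transposed form. Both operators are injective, so both have dense range in $L^2(\Omega)$.

Let $\mathfrak a_1$ be the form with $a_0$ replaced by $1$. We use the following case of [13, Theorem 3.14]. If $s>N/2$, $f_0\in L^s(\Omega)$ and $f\in L^\infty(\Omega)^N$, then the solution of

$$\mathfrak a_1(y,v)=\int_\Omega f_0v+f\cdot\nabla v\,dx\quad\text{for all }v\in H^1(\Omega)$$

is Hölder continuous on $\overline\Omega$. The exponent is independent of $f_0,f$, and the Hölder norm is at most $C(\|f_0\|_{L^s}+\|f\|_\infty)$. The same holds for the transposed form.

**Lemma 2.1.** *For every $s>N/2$, the operators $S$ and $S^*$ map $L^s(\Omega)$ boundedly into a space of Hölder continuous functions on $\overline\Omega$.*

**Proof.** Let $y=Su$, and let $\tilde y\ge0$ solve $\mathfrak a_1(\tilde y,v)=\int|u+y|v\,dx$. Since $\min\{s,2\}>N/2$, the quoted result gives $\|\tilde y\|_\infty\le C\|u\|_{L^s}$. Testing with $(\pm y-\tilde y)_+$ and using $a_0\ge0$ gives $|y|\le\tilde y$. Now apply the quoted result to $y$ with $f_0=u+(1-a_0)y$. The proof for $S^*$ is the same. $\square$

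We fix any $\gamma\in(0,2-N/2)$ such that

$$\|Su\|_{C^{0,\gamma}(\overline\Omega)}+\|S^*u\|_{C^{0,\gamma}(\overline\Omega)}\le C\|u\|. \tag{2}$$

In particular, $S:L^2(\Omega)\to C(\overline\Omega)$ is compact.

Let $\kappa>0$, $y_d\in L^2(\Omega)$ and $y_a,y_b\in L^\infty(\Omega)$. Put $Y=\{w\in L^2(\Omega):y_a\le w\le y_b\}$. The control problem is

$$\mathbf P:\qquad\text{minimize }K(u)=\tfrac12\|Su-y_d\|^2+\tfrac\kappa2\|u\|^2\quad\text{subject to }Su\in Y.$$

We assume throughout that there are a Slater control $\eta\in L^\infty(\Omega)$ and $\delta>0$ with

$$y_a+\delta\le S\eta\le y_b-\delta. \tag{3}$$

Then $\mathbf P$ has a unique solution $u_*$, with state $y_*=Su_*$. The gradient of $K$ is $K'(u)=S^*(Su-y_d)+\kappa u$. We put $D=S^*S+\kappa I$ and $|f|_D^2=(Df,f)$.

An *admissible modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge cr^\gamma$ on $[0,1]$. Concavity gives $\omega(Lr)\le L\omega(r)$ for $L\ge1$. Let $C^\omega$ be the set of functions $f$ on $\overline\Omega$ with $|f(x)-f(x')|\le C_f\,\omega(|x-x'|)$ for some constant $C_f$. It contains $C^{0,\gamma}(\overline\Omega)$.

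## 3 The Lavrentiev Prox Iteration

Let $\lambda_1\ge\lambda_2\ge\dots>0$ with $\lambda_k\to0$, and let $\varepsilon_1\ge\varepsilon_2\ge\dots\ge0$. The method of [5] is as follows.

**Algorithm.**

*Start:* Take any $u_1\in L^\infty(\Omega)$.

*Step $k$:* Let $u_{k+1}$ be the solution of

$$\mathbf P_k:\qquad\text{minimize }K_k(u)=K(u)+\tfrac{\varepsilon_k}2\|u-u_k\|^2\quad\text{subject to }Su+\lambda_k(u-u_k)\in Y.$$

We write $y_k=Su_k$ and

$$w_k=y_{k+1}+\lambda_k(u_{k+1}-u_k)\in Y. \tag{4}$$

The two sufficient conditions that we study are:

**(A)** $\sup_k\Lambda_k<\infty$.

**(B)** For an admissible modulus $\omega$, we have $y_a,y_b\in C^\omega$ and $\Lambda_k\omega(\lambda_k^{2/N})\to0$.

### 3.1 The resolvent of $S$

Since $(Su,u)=\mathfrak a(Su,Su)\ge0$, the operator $\lambda I+S$ is invertible for $\lambda>0$. Define

$$T_\lambda=\lambda(\lambda I+S)^{-1},\qquad R_\lambda=I-T_\lambda=S(\lambda I+S)^{-1}.$$

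**Lemma 3.1.** *We have $\|T_\lambda\|\le1$, $\|R_\lambda\|\le1$ and, for all $f\in L^2(\Omega)$,*

$$|T_\lambda f|_D^2+\kappa\|R_\lambda f\|^2+2\kappa c_a\lambda\|R_\lambda f\|_{H^1}^2\le|f|_D^2. \tag{5}$$

*Moreover, $T_\lambda f\to0$ and $T_\lambda^*f\to0$ as $\lambda\to0$.*

**Proof.** With $v=(\lambda I+S)^{-1}f$ we have $(T_\lambda f,R_\lambda f)=\lambda(v,Sv)\ge c_a\lambda\|R_\lambda f\|_{H^1}^2$. Hence

$$\|f\|^2\ge\|T_\lambda f\|^2+\|R_\lambda f\|^2+2c_a\lambda\|R_\lambda f\|_{H^1}^2.$$

This proves the norm bounds. It also gives (5), because $\|ST_\lambda f\|=\|T_\lambda Sf\|\le\|Sf\|$. Finally, $T_\lambda S=\lambda R_\lambda$ and $T_\lambda^*S^*=\lambda R_\lambda^*$, and the ranges of $S$ and $S^*$ are dense. $\square$

### 3.2 Well-definedness and a convergence criterion

**Lemma 3.2.** *The iterates are well defined and lie in $L^\infty(\Omega)$. There is $\mu_k\in L^2(\Omega)$ with*

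$$K_k'(u_{k+1})+(\lambda_kI+S^*)\mu_k=0,\qquad(\mu_k,w-w_k)\le0\quad\text{for all }w\in Y. \tag{6}$$

*In particular, $w_k=y_b$ almost everywhere on $\{\mu_k>0\}$, and $w_k=y_a$ almost everywhere on $\{\mu_k<0\}$. If $(u_k)_k$ is bounded in $L^2(\Omega)$, all its weak limit points are feasible for $\mathbf P$.*

**Proof.** The feasible set of $\mathbf P_k$ is $T_{\lambda_k}u_k+(\lambda_kI+S)^{-1}Y$. It is nonempty, closed and convex, so $u_{k+1}$ exists and is unique. By (2), (4) and induction, $u_{k+1}\in L^\infty(\Omega)$.

Define $\mu_k$ by the equation in (6). The variational inequality for $u_{k+1}$ reads

$$\big(K_k'(u_{k+1}),(\lambda_kI+S)^{-1}(w-w_k)\big)\ge0\quad\text{for all }w\in Y,$$

which is the inequality in (6). If the iterates are bounded, then $\|y_{k+1}-w_k\|\to0$ by (4). The last assertion follows since $Y$ is weakly closed. $\square$

**Lemma 3.3.** *If $\lambda_k\|u_k\|_\infty\to0$, then $u_k\to u_*$ in $L^2(\Omega)$.*

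**Proof.** Let $\tau_k=\lambda_k\|u_k\|_\infty/\delta$, and consider $k$ so large that $\tau_k\le1$. Define

$$v_k=R_{\lambda_k}\big((1-\tau_k)u_*+\tau_k\eta\big).$$

Then $v_k\to u_*$ by Lemma 3.1. By (3),

$$Sv_k+\lambda_k(v_k-u_k)=(1-\tau_k)y_*+\tau_kS\eta-\lambda_ku_k\in Y.$$

Thus $v_k$ is feasible for $\mathbf P_k$, and strong convexity gives

$$K_k(u_{k+1})+\tfrac{\kappa+\varepsilon_k}2\|u_{k+1}-v_k\|^2\le K_k(v_k).$$

With $q=\varepsilon_1/(\kappa+\varepsilon_1)<1$ we obtain

$$\|u_{k+1}-v_k\|^2\le q\|u_k-v_k\|^2+\tfrac2\kappa\big(K(v_k)-K(u_{k+1})\big)_+. \tag{7}$$

Since $K\ge0$, this implies $\|u_{k+1}\|\le\sqrt q\,\|u_k\|+C$, so the iterates are bounded. Lemma 3.2 and weak lower semicontinuity give $\liminf K(u_k)\ge K(u_*)$. Hence the last term in (7) tends to zero. Therefore $\ell=\limsup\|u_k-u_*\|^2$ satisfies $\ell\le q\ell$, and $\ell=0$. $\square$

### 3.3 A maximum norm estimate for the iterates

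Put $M_k=1+\max_{j\le k+1}\|u_j\|$.

**Lemma 3.4.** *Let $\lambda_1\le1$ and $\varepsilon_1<\kappa$, and assume (A) or (B). Then*

$$\lambda_k\|u_{k+1}\|_\infty\le CM_k\quad\text{for all }k.$$

*If in addition $(u_k)_k$ is bounded in $L^2(\Omega)$, then $\lambda_k\|u_{k+1}\|_\infty\to0$.*

**Proof.** *Step 1: Unfolding the optimality condition.* With $p_j=S^*(y_{j+1}-y_d+\mu_j)$, the equation in (6) becomes

$$(\kappa+\varepsilon_j)u_{j+1}=\varepsilon_ju_j-p_j-\lambda_j\mu_j. \tag{8}$$

Define the accumulated violations

$$V^b_{j,l}=\sum_{i=j}^l\frac{y_{i+1}-y_b}{\lambda_i},\qquad V^a_{j,l}=\sum_{i=j}^l\frac{y_a-y_{i+1}}{\lambda_i},$$

where empty sums are zero. Let $W_k$ be the largest of the numbers $\|(V^a_{j,l})_+\|_\infty$ and $\|(V^b_{j,l})_+\|_\infty$ with $1\le j\le l\le k$. Put

$$U_k=\max_{j\le k+1}\|u_j\|_\infty,\qquad\Pi_k=\max_{j\le k}\|p_j\|_\infty.$$

Fix $l\le k$ and a point $x$ outside the null set where one of the pointwise relations fails. Let $j\le l$ be the last index with $\mu_j(x)\le0$, and set $j=0$ if there is none. For $j<i\le l$ we have $w_i(x)=y_b(x)$. Summing (4) gives

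$$u_{l+1}(x)=u_{j+1}(x)-V^b_{j+1,l}(x)\ge u_{j+1}(x)-W_k.$$

If $j\ge1$, then (8) and $\varepsilon_j<\kappa$ give $u_{j+1}(x)\ge-U_k/2-\Pi_k/\kappa$. If $j=0$, then $u_{j+1}(x)\ge-\|u_1\|_\infty$.

The corresponding upper bound for $u_{l+1}(x)$ follows by using $V^a$ and the last index with $\mu_j(x)\ge0$. Since $U_k$ is finite, we conclude that

$$U_k\le2\big(\|u_1\|_\infty+\Pi_k/\kappa+W_k\big). \tag{9}$$

*Step 2: The adjoint states.* For $x\in\overline\Omega$ and $0<r\le1$ we have $|\Omega\cap B_r(x)|\ge cr^N$. Averaging a function $f\in C(\overline\Omega)$ over this set gives

$$\|f_+\|_\infty\le Cr^{-N/2}\|f_+\|+\sup_{|x-x'|\le r}|f(x)-f(x')|. \tag{10}$$

By (6),

$$\lambda_j\mu_j=-T_{\lambda_j}^*K_j'(u_{j+1}),\qquad S^*\mu_j=-R_{\lambda_j}^*K_j'(u_{j+1}).$$

Both functions have $L^2$-norm at most $CM_j$. Thus $\|p_j\|\le CM_j$, and (2) gives $\|\lambda_jp_j\|_{C^{0,\gamma}}\le CM_j$. We apply (10) to $\pm\lambda_kp_j$ with $r=\lambda_k^{1/N}$. Since $\lambda_k\le\lambda_j$ for $j\le k$, this yields

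$$\lambda_k\Pi_k\le C\big(\lambda_k^{1/2}+\lambda_k^{\gamma/N}\big)M_k. \tag{11}$$

By (9) and (11), it remains to prove both assertions with $W_k$ in place of $\|u_{k+1}\|_\infty$.

*Step 3: Case (A).* Let $d_i=\|(y_{i+1}-y_b)_++(y_a-y_{i+1})_+\|_\infty$. Then $d_i\le CM_i$ by (2), and

$$\lambda_kW_k\le\lambda_k\sum_{i=1}^k\frac{d_i}{\lambda_i}\le C\Lambda_kM_k\le CM_k.$$

Suppose that the iterates are bounded. By compactness and Lemma 3.2, every subsequence of $(y_i)_i$ has a further subsequence that converges uniformly to an element of $Y$. Hence $d_i\to0$. For fixed $n$ and $k>n$,

$$\lambda_kW_k\le\lambda_k\sum_{i=1}^n\frac{d_i}{\lambda_i}+\Lambda_k\sup_{i>n}d_i.$$

Letting first $k\to\infty$ and then $n\to\infty$ shows that $\lambda_kW_k\to0$.

*Step 4: Case (B).* Summing the constraints (4) gives

$$V^b_{j,l}\le u_j-u_{l+1},\qquad V^a_{j,l}\le u_{l+1}-u_j.$$

For $j\le l\le k$, the positive parts of these functions therefore have $L^2$-norm at most $2M_k$. By (2) and $y_a,y_b\in C^\omega$, their oscillation over a distance $r\le1$ is at most $CM_k\omega(r)\Lambda_k/\lambda_k$.

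Fix $L\ge1$ and use (10) with $r=L\lambda_k^{2/N}$. For large $k$ we obtain

$$\lambda_kW_k\le CM_k\big(L^{-N/2}+L\,\Lambda_k\omega(\lambda_k^{2/N})\big),$$

with $C$ independent of $L$. Letting $k\to\infty$ and then $L\to\infty$ gives $\lambda_kW_k/M_k\to0$. This proves both assertions. $\square$

### 3.4 Boundedness of the iterates

**Lemma 3.5.** *Let $\lambda_1\le1$ and $\varepsilon_1<\kappa$, and assume (A) or (B). Then $(u_k)_k$ is bounded in $L^2(\Omega)$.*

**Proof.** Put $F_k=\max\{1,K(u_1),\dots,K(u_k)\}$. Fix $k\ge2$ and write $f=u_k-\eta$, $T=T_{\lambda_k}$, $R=R_{\lambda_k}$. Lemma 3.4 and $\lambda_k\le\lambda_{k-1}$ give

$$\lambda_k\|f\|_\infty\le CM_{k-1}\le C\sqrt{F_k}.$$

Hence there is $c_0\in(0,1]$, independent of $k$, such that $\theta=c_0/\sqrt{F_k}$ satisfies $\theta\lambda_k\|f\|_\infty\le\delta$. The control $v=\eta+(1-\theta)Tf$ is feasible for $\mathbf P_k$, because

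$$Sv+\lambda_k(v-u_k)=S\eta-\theta\lambda_kf\in Y.$$

By convexity,

$$K(u_{k+1})\le K_k(v)\le(1-\theta)K_k(\eta+Tf)+\theta K_k(\eta). \tag{12}$$

We expand $K$ at $\eta$ and use $\eta+Tf-u_k=-Rf$. With (5) this gives

$$\begin{aligned}K_k(\eta+Tf)-K(u_k)&=-(K'(\eta),Rf)+\tfrac12|Tf|_D^2-\tfrac12|f|_D^2+\tfrac{\varepsilon_k}2\|Rf\|^2\\&\le-(K'(\eta),Rf)-\tfrac{\kappa-\varepsilon_1}2\|Rf\|^2\le C.\end{aligned}$$

For a fixed $\zeta\in(\varepsilon_1/\kappa,1)$, Young's inequality gives

$$K_k(\eta)\le\zeta\tfrac\kappa2\|u_k\|^2+C\le\zeta K(u_k)+C.$$

Inserting both bounds in (12), we find constants $c_1,C_1>0$ with

$$K(u_{k+1})\le\big(1-(1-\zeta)\theta\big)F_k+C_1=F_k-c_1\sqrt{F_k}+C_1.$$

If $F_k\ge(C_1/c_1)^2$, then $F_{k+1}=F_k$. Otherwise $F_{k+1}\le(C_1/c_1)^2+C_1$. Thus $(F_k)_k$ is bounded, and so is $(u_k)_k$. $\square$

### 3.5 Convergence of the iterates

**Theorem 3.6.** *In the setting of Section 2, assume the Slater condition (3). Let $(\lambda_k)_k$ and $(\varepsilon_k)_k$ be nonincreasing, with $\lambda_k\to0$ and $\lim\varepsilon_k<\kappa$. Assume (A) or (B). Then, for every $u_1\in L^\infty(\Omega)$,*

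$$\|u_k-u_*\|\to0,\qquad\|y_k-y_*\|_{C^{0,\gamma}(\overline\Omega)}\to0,\qquad K_k(u_{k+1})\to K(u_*),$$

*and*

$$\|(y_{k+1}-y_b)_++(y_a-y_{k+1})_+\|\le\lambda_k\|u_{k+1}-u_k\|=o(\lambda_k).$$

**Remark 3.7.** Parameters chosen during the iteration are covered by Lemma 3.3. The first inequality in (1) already implies $\lambda_k\|u_k\|_\infty\to0$. So the convergence in [5, Theorem 5.4] persists without the second inequality in (1), without $u_*\in L^\infty(\Omega)$ and without $\varepsilon_k\to0$.

**Proof of Theorem 3.6.** All iterates lie in $L^\infty(\Omega)$, and discarding initial steps can only decrease $\Lambda_k$. We may therefore assume $\lambda_1\le1$ and $\varepsilon_1<\kappa$. By Lemma 3.5 the iterates are bounded in $L^2(\Omega)$. Lemma 3.4 then gives

$$\lambda_{k+1}\|u_{k+1}\|_\infty\le\lambda_k\|u_{k+1}\|_\infty\to0,$$

and Lemma 3.3 gives $u_k\to u_*$. The other assertions follow from (2), the continuity of $K$, and (4). $\square$

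## 4 Necessity of the parameter conditions

We construct problems whose multiplier is concentrated on a null set. Near this set the iterates violate the upper bound on average, and by (4) these violations add up in the control.

### 4.1 A family of test problems

Fix $\Omega$, $\mathfrak a$, $\kappa$ and $y_d$, and a ball $B_\varrho(x_0)$ whose closure lies in $\Omega$. We use two sets $\Sigma$ of codimension $d$, each with a probability measure $\sigma$.

* For $d=N$, let $\Sigma=\{x_0\}$ with the Dirac measure.
* For $d=1$, let $\Sigma=\partial B_\varrho(x_0)$ with the normalized surface measure.

Put $\Sigma_r=\{x:\operatorname{dist}(x,\Sigma)<r\}$. For small $r$ we have $\Sigma_r\subset\Omega$ and

$$|\Sigma_r|\le Cr^d,\qquad\sigma(B_r(x))\le Cr^{N-d}\quad\text{for all }x. \tag{13}$$

By (2) there is $p_*\in L^2(\Omega)$ with

$$(p_*,f)=\int Sf\,d\sigma\quad\text{for all }f\in L^2(\Omega).$$

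Define $u_*$ by $K'(u_*)=-p_*$, which is possible since $D$ is invertible. Let $y_*=Su_*$.

Let $(r_j)_j$ and $(\varphi_j)_j$ be positive sequences with

$$\varphi_1\le1,\qquad r_{j+1}\le r_j/8,\qquad\varphi_{j+1}\le\varphi_j/8. \tag{14}$$

Let $\varphi$ be the function with $\varphi(0)=0$ and $\varphi(r_j)=\varphi_j$ that is affine between consecutive nodes and constant on $[r_1,\infty)$. It is continuous and nondecreasing, and

$$\varphi(r_j/8)\le\varphi_{j+1}+\varphi_j/8\le\varphi_j/4. \tag{15}$$

We consider the continuous state bounds

$$y_a=y_*-2,\qquad y_b=y_*+\varphi(\operatorname{dist}(\cdot,\Sigma)). \tag{16}$$

Since $Sa_0=1$, Lemma 2.1 shows that $S\min\{a_0,n\}\to1$ uniformly as $n\to\infty$. After scaling, we can therefore fix $g\in L^\infty(\Omega)$ with

$$7/8\le Sg\le1. \tag{17}$$

**Lemma 4.1.** *Problem $\mathbf P$ with the bounds (16) has a Slater control, and its solution is $u_*$. If $d=1$, then $u_*\in L^\infty(\Omega)$.*

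**Proof.** We have $y_a+1\le S(u_*-g)\le y_b-7/8$. By (2), every bounded function that is close enough to $u_*-g$ in $L^2(\Omega)$ is a Slater control.

The control $u_*$ is feasible. If $u$ is feasible, then $Su\le y_*$ on $\Sigma$ by continuity. Hence

$$K(u)-K(u_*)\ge-(p_*,u-u_*)=\int(y_*-Su)\,d\sigma\ge0.$$

Let $d=1$. The divergence theorem gives

$$\int v\,d\sigma=c\int_{B_\varrho(x_0)}Nv+(x-x_0)\cdot\nabla v\,dx\quad\text{for }v\in H^1(\Omega).$$

By the result quoted from [13], the solution $\tilde p$ of $\mathfrak a_1(v,\tilde p)=\int v\,d\sigma$ is bounded. By Lemma 2.1, so is $p=\tilde p+S^*((1-a_0)\tilde p)$. This function satisfies $\mathfrak a(v,p)=\int v\,d\sigma$, and the choice $v=Sf$ shows that $p=p_*$. Thus $\kappa u_*=-p_*-S^*(y_*-y_d)$ is bounded. $\square$

### 4.2 Steps with comparable parameters

For $t>0$ let $I(t)=\{k:t/2<\lambda_k\le t\}$. This is a finite set of consecutive integers.

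Put $s=6$ if $N=3$, and fix a finite $s>4/(1-\gamma)$ if $N=2$. Then $H^1(\Omega)\subset L^s(\Omega)$. The numbers $\gamma_d=d(1/2-2/s)$ are positive, and $\gamma_N>\gamma$.

**Lemma 4.2.** *Apply the algorithm with $\lim\varepsilon_k<\kappa$ to the bounds (16), and suppose that the iterates are bounded in $L^2(\Omega)$. Let $t_j\to0$ be such that $I(t_j)\ne\emptyset$ and $\vartheta_j=r_j^{d/2}/t_j\le1$. Put*

$$m_j=\max_{k\in I(t_j)}\big(\|u_k-u_*\|+\|u_{k+1}-u_*\|\big).$$

*Then there is a constant $C$ such that, for all large $j$,*

$$\#I(t_j)\left[\varphi_j\Big(\frac12-C\vartheta_jm_j\Big)-Cr_j^\gamma m_j-C\frac{r_j^{\gamma_d}}{\vartheta_j}\right]\le C\Big(m_j^2+\frac{m_j}{\vartheta_j}\Big). \tag{18}$$

**Proof.** Fix $\bar\varepsilon$ with $\lim\varepsilon_k<\bar\varepsilon<\kappa$. Let $j$ be large and $k\in I(t_j)$, so that $\varepsilon_k\le\bar\varepsilon$. We omit the index $j$ from $r,t,\vartheta,m$, and write $\lambda=\lambda_k$, $T=T_\lambda$, $R=R_\lambda$. The symbol $o(1)$ refers to $j\to\infty$, uniformly in $k\in I(t_j)$.

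Define

$$e_k=u_k-u_*,\qquad h=e_{k+1}-Te_k,\qquad G=De_{k+1}+\varepsilon_k(e_{k+1}-e_k).$$

Then $\|h\|\le m$, $\|G\|\le Cm$ and $h=(e_{k+1}-e_k)+Re_k$. By (4) and (6),

$$w_k-y_*=(\lambda I+S)h,\qquad(\lambda I+S^*)\mu_k=p_*-G. \tag{19}$$

By (16) and (17), the function $y_*+\varphi_j(Sg-\mathbf 1_{\Sigma_r})$ belongs to $Y$. Inserting it in (6) and using (19) gives

$$\varphi_j\,(\mu_k,Sg-\mathbf 1_{\Sigma_r})\le(p_*,h)-(G,h). \tag{20}$$

We estimate the three terms separately.

*The left-hand side.* By (19), $\lambda\mu_k=T^*(p_*-G)$. With (13), $\lambda>t/2$ and Lemma 3.1, we obtain

$$|(\mu_k,\mathbf 1_{\Sigma_r})|\le C\vartheta\big(\|T^*p_*\|+m\big)\le o(1)+C\vartheta m.$$

Next, $(\mu_k,Sg)=(p_*-G,Rg)$, and

$$(p_*,Rg)=\int Sg\,d\sigma+o(1)\ge\tfrac78-o(1).$$

Since $G=Dh+\varepsilon_k(h-Re_k)+DTe_k$, we have

$$|(G,Rg)|\le C\big(\|h\|+\|Re_k\|\big)+m\|T^*DRg\|.$$

The last term is $o(1)$, because $m$ is bounded, $DRg\to Dg$, and the contractions $T^*$ tend to zero pointwise. Altogether,

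$$(\mu_k,Sg-\mathbf 1_{\Sigma_r})\ge\tfrac78-o(1)-C\vartheta m-C\big(\|h\|+\|Re_k\|\big). \tag{21}$$

*The term $(G,h)$.* We have

$$2(De_{k+1},h)=|e_{k+1}|_D^2+|h|_D^2-|Te_k|_D^2$$

and

$$2(e_{k+1}-e_k,h)=\|e_{k+1}-e_k\|^2+\|h\|^2-\|Re_k\|^2\ge-\|Re_k\|^2.$$

With (5) this gives

$$(G,h)\ge\tfrac12|e_{k+1}|_D^2-\tfrac12|e_k|_D^2+\tfrac\kappa2\|h\|^2+\tfrac{\kappa-\bar\varepsilon}2\|Re_k\|^2+\kappa c_a\lambda\|Re_k\|_{H^1}^2. \tag{22}$$

*The term $(p_*,h)$.* Define $z(x)=\sigma(B_{r/8}(x))/|B_{r/8}|$. This function does not depend on $k$. It has integral one and vanishes outside $\Sigma_{r/8}$, and $0\le z\le Cr^{-d}$ by (13). Hence

$$\|z\|\le Cr^{-d/2},\qquad\|z\|_{L^{s/(s-1)}}\le Cr^{-d/s}.$$

The number $(z,Sh)$ is the $\sigma$-integral of the means of $Sh$ over balls of radius $r/8$. So (2) gives $(p_*,h)\le(z,Sh)+Cr^\gamma m$. By (19),

$$(z,Sh)=(z,w_k-y_*)-\lambda(z,e_{k+1}-e_k)-\lambda(z,Re_k).$$

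The first term is at most $\varphi_j/4$, by $w_k\le y_b$ and (15). For the third term, the Sobolev embedding and Young's inequality give

$$\lambda|(z,Re_k)|\le\kappa c_a\lambda\|Re_k\|_{H^1}^2+Ctr^{-2d/s}.$$

Since $tr^{-2d/s}=r^{\gamma_d}/\vartheta$, we arrive at

$$(p_*,h)\le\frac{\varphi_j}4+Cr^\gamma m+C\frac{r^{\gamma_d}}\vartheta-\lambda(z,e_{k+1}-e_k)+\kappa c_a\lambda\|Re_k\|_{H^1}^2. \tag{23}$$

*Summation.* Insert (21), (22) and (23) in (20). The $H^1$-terms cancel. Moreover,

$$C\varphi_j\big(\|h\|+\|Re_k\|\big)\le\tfrac\kappa2\|h\|^2+\tfrac{\kappa-\bar\varepsilon}2\|Re_k\|^2+C'\varphi_j^2,$$

and $\varphi_j\to0$. Since $\frac78-\frac14>\frac12$, the square bracket in (18) is, for large $j$ and every $k\in I(t)$, at most

$$\tfrac12|e_k|_D^2-\tfrac12|e_{k+1}|_D^2-\lambda_k(z,e_{k+1}-e_k).$$

We sum over $k\in I(t)$. The first two terms telescope to at most $Cm^2$. Since $(\lambda_k)_k$ is nonincreasing, summation by parts gives

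$$\Big|\sum_{k\in I(t)}\lambda_k(z,e_{k+1}-e_k)\Big|\le2t\|z\|m\le Cm/\vartheta.$$

This proves (18). $\square$

### 4.3 Divergence of the iterates

**Theorem 4.3.** *Let $\Omega$, $\mathfrak a$, $\kappa$ and $y_d$ be as in Section 2. Let $(\lambda_k)_k$ and $(\varepsilon_k)_k$ be nonincreasing, with $\lambda_k\to0$ and $\lim\varepsilon_k<\kappa$.*

*(a) Suppose that $\sup_k\Lambda_k=\infty$. Then there are bounds $y_a,y_b\in C(\overline\Omega)$ with a Slater control such that $u_*\in L^\infty(\Omega)$ and, for every $u_1\in L^\infty(\Omega)$, the iterates are unbounded in $L^2(\Omega)$.*

*(b) Let $\omega$ be an admissible modulus with $\limsup_k\Lambda_k\omega(\lambda_k^{2/N})>0$. Then there are bounds $y_a,y_b\in C^\omega$ with a Slater control such that, for every $u_1\in L^\infty(\Omega)$, the iterates fail to converge to $u_*$ in $L^2(\Omega)$.*

**Proof.** For $i\ge0$ put $n_i=\#I(2^{-i}\lambda_1)$. For $k\in I(2^{-i}\lambda_1)$ we have

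$$\Lambda_k\le\sum_{l=0}^i2^{l-i+1}n_l. \tag{24}$$

(a) By (24), the sequence $(n_i)_i$ is unbounded. Take $d=1$. We can choose $t_j\to0$ with $\#I(t_j)\ge16^j$, decreasing so fast that the numbers $r_j=(t_j/j)^2$ satisfy

$$r_{j+1}\le r_j/8,\qquad r_j^\gamma+r_j^{\gamma_1}\le16^{-j}.$$

Put $\varphi_j=8^{-j}$. Then (14) holds and $\vartheta_j=1/j$. By Lemma 4.1, the bounds (16) admit a Slater control and $u_*$ is bounded.

Suppose that the iterates are bounded. Then $(m_j)_j$ is bounded, and for large $j$ the square bracket in (18) is at least

$$8^{-j}\big(\tfrac12-C/j\big)-Cj16^{-j}\ge8^{-j}/4.$$

Thus (18) gives $2^j/4\le Cj$ for all large $j$, a contradiction.

(b) Put $b_i=n_i\,\omega\big((2^{-i}\lambda_1)^{2/N}\big)$. By (24) and the monotonicity of $\omega$,

$$\Lambda_k\omega(\lambda_k^{2/N})\le\sum_{l=0}^i2^{l-i+1}b_l\quad\text{for }k\in I(2^{-i}\lambda_1).$$

Hence $(b_i)_i$ does not tend to zero. Take $d=N$. We can choose $\bar b>0$ and $t_j\to0$ such that $r_j=t_j^{2/N}$ and $\varphi_j=\omega(r_j)$ satisfy (14) and $\#I(t_j)\,\varphi_j\ge\bar b$. Here $\vartheta_j=1$.

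The function $\varphi$ interpolates the concave nondecreasing function $\omega$. It is therefore concave with $\varphi\le\omega$, and

$$|\varphi(r)-\varphi(r')|\le\varphi(|r-r'|)\le\omega(|r-r'|).$$

Since $y_*\in C^{0,\gamma}(\overline\Omega)$, the bounds (16) belong to $C^\omega$. They admit a Slater control by Lemma 4.1.

Suppose that $u_k\to u_*$. Then Lemma 4.2 applies and $m_j\to0$. Since $\varphi_j\ge cr_j^\gamma$ and $\gamma_N>\gamma$, the square bracket in (18) is at least $\varphi_j/4$ for large $j$. This gives $\bar b/4\le C(m_j^2+m_j)\to0$, a contradiction. $\square$

## 5 Examples

In the following examples $\lim\varepsilon_k<\kappa$, and all state bounds are assumed to admit a Slater control.

**Example 1.** Condition (A) holds if and only if there is an integer $n\ge1$ with $\lambda_{k+n}\le\lambda_k/2$ for all $k$. Indeed, this property gives $\Lambda_k\le2n$, and the converse follows from $\Lambda_{k+n}\ge n\lambda_{k+n}/\lambda_k$.

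In particular, $\lambda_k=\lambda_1q^{k-1}$ with any $q\in(0,1)$ gives convergence for all bounds in $L^\infty(\Omega)$. The computations in [5] use a rule of this type, although with $\kappa=0$, a case that we do not cover.

**Example 2.** Let $\lambda_k=e^{-\sqrt k}$. For $k-\sqrt k\le j\le k$ we have $\lambda_k/\lambda_j\ge1/e$. Hence $\lfloor\sqrt k\rfloor/e\le\Lambda_k\le k$.

By Theorem 3.6, the method converges for all Hölder continuous bounds. By Theorem 4.3(a), its iterates are unbounded for certain continuous bounds, although $\lambda_k$ decays faster than every power of $1/k$.

**Example 3.** Consider the operator $-\Delta+1$ on a convex or $C^{1,1}$ domain. Then $S=S^*$ maps $L^2(\Omega)$ boundedly into $H^2(\Omega)$, see [4]. So (2) holds for every $\gamma\in(0,2-N/2)$.

Let $0<\beta<2-N/2$ and $\lambda_k=k^{-\alpha}$ with $\alpha>0$. Then $k/(\alpha+1)\le\Lambda_k\le k$. We apply Theorems 3.6 and 4.3(b) with $\gamma=\beta$ and $\omega(r)=r^\beta$. They show that the method converges for all bounds in $C^{0,\beta}(\overline\Omega)$ if and only if

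$$\alpha>\frac N{2\beta}.$$

## 6 Conclusion

For the elliptic problems of Section 2 and monotone parameters with $\lambda_k\to0$ and $\lim\varepsilon_k<\kappa$, we have characterized the sequences $(\lambda_k)_k$ for which the Lavrentiev prox-regularization converges. For general state bounds, the parameter must be halved within a bounded number of steps. For state bounds with an admissible modulus $\omega$, the exact condition is $\Lambda_k\omega(\lambda_k^{2/N})\to0$. Both conditions can be checked before the iteration starts, without knowledge of the optimal control or the Slater control.

For smoother bounds, such as constants, Theorem 3.6 applies with $\omega(r)=r^\gamma$, but we do not claim that the resulting condition is necessary. We also leave open whether the restriction $\lim\varepsilon_k<\kappa$ can be removed.
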